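# Hard Thresholding Complexity of Sparse Logistic Regression and SVMs in the Hidden-Basis Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard thresholding method may take many gradient steps between two thresholdings, and it has been claimed that this makes the number of thresholdings independent of the condition number $\kappa$. We determine when it can. In our hidden-basis model, all rotation-invariant computation is free and every look at the coordinates of a vector is counted. There are $n=d^\alpha$ samples with sub-Gaussian parameter $K$, the risk is strongly convex with a sparse minimizer, and $d\to\infty$ with all other parameters fixed. Let $H=1+\log\frac1{1-\alpha}/\log K$. For ridge-regularized logistic regression and squared-hinge SVMs, with $\kappa$, $1/\epsilon$, $K$ and the sparsity large enough, every algorithm in the model needs $\Omega(\sqrt\kappa\log(1/\epsilon)/H)$ thresholdings to reach error $\epsilon$. A one-pass algorithm for general smooth convex losses matches this within a constant factor when $H\gtrsim\sqrt\kappa$, and within $O(\log(\kappa/\epsilon))$ otherwise. Hence the sample size at which $\log(1/\epsilon)$ thresholdings become sufficient is $d^{\,1-K^{-\Theta(\sqrt\kappa)}}$.

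## 1 Introduction

Sparse learning fits a model with few nonzero coefficients from fewer samples than features. We consider the problem

$$\min_w\ F(w):=\mathbb E\,\phi(\langle x,w\rangle,y)+\frac\lambda2\|w\|^2\qquad\text{s.t. }\|w\|_0\le s^*,\tag{1}$$

where $\phi$ is a smooth convex loss and the law of $(x,y)$ is seen through $n\ll d$ samples. The standard classification examples are $\phi(z,y)=\psi(yz)$, with the logistic loss $\psi(z)=\log(1+e^{-z})$ or the squared hinge loss $\psi(z)=\frac12(1-z)_+^2$.

Hard thresholding methods alternate gradient steps with truncation to the largest coordinates. FG-HT (Jain et al., 2014), SVRG-HT (Li et al., 2016) and ASBCDHT (Chen & Gu, 2016) truncate after every step, $O(\kappa\log\frac1\epsilon)$ times in all. Zhou et al. (2018) treat this count as a complexity measure. The SBCD-HTP paper (Anonymous) moves the truncation to an outer loop and claims a count of $O(\log\frac1\epsilon)$ for general smooth losses.

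Delaying the truncation has a cost. When $n\ll d$, the noise in an untruncated gradient has norm about $\sqrt{d/n}$, and the next step passes this noise through the nonlinear function $\phi'$. This leads to our question:

*How many gradient steps can one hard thresholding be worth?*

The question needs a model, since an unrestricted program can sort coordinates by other means. We hide the basis in which the solution is sparse and count the vectors whose coordinates are inspected. For $n=d^\alpha$ and $d\to\infty$, the answer is governed by

$$H:=1+\frac{\log\frac1{1-\alpha}}{\log K},\tag{2}$$

where $K$ bounds the sub-Gaussian norm of the features.

**Table 1:** Hard thresholding complexities. The first two rows use restricted condition numbers. The last three hold in the setting of Section 3, under the hypotheses of the named theorems.

| Result | Number of thresholdings | Scope |
|---|---|---|
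| FG-HT, SVRG-HT, ASBCDHT | $O(\kappa\log\frac1\epsilon)$ | upper bound |
| SBCD-HTP | $O(\log\frac1\epsilon)$ | claimed; see Remark 2 |
| Theorem 1(i) | $O(1+\frac{\sqrt\kappa}H\log\frac1\epsilon)$ | $H\gtrsim\sqrt\kappa$ |
| Theorem 1(ii) | $O((1+\frac{\sqrt\kappa}H\log\frac\kappa\epsilon)\log\frac1\epsilon)$ | every $\alpha\in(0,1)$ |
| Theorem 2 | $\Omega(\frac{\sqrt\kappa}H\log\frac1\epsilon)$ | every hidden-basis algorithm |

In that setting, our contributions are as follows.

- We prove a lower bound for regularized logistic regression and SVMs, when $K\ge(\kappa/\epsilon)^6$ and $\kappa$, $1/\epsilon$ and $s^*$ are large enough. It allows unlimited computation and data reuse, block coordinate steps, and any denoiser in place of hard thresholding.
- We give an algorithm that simulates order $H$ nonlinear gradient steps between two thresholdings. For some $\alpha<1$ it needs only one thresholding.
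- We locate the sample exponent at which a $\kappa$-independent count becomes possible. Its distance from $1$ is exponentially small in $\sqrt\kappa$.

## 2 Related Work

Rotation-invariant learners need $\Omega(d)$ samples for sparse targets (Ng, 2004). Warmuth et al. (2024) and Ghosh et al. (2026) prove related bounds with noise and with the logistic loss. These results correspond to our model with no thresholding. Celentano et al. (2020) and Dudeja et al. (2024) bound the error of classes of iterative methods in proportional asymptotics. Garber (2026) proves lower bounds for sparse projection oracles in convex optimization. Axiotis & Sviridenko (2022) obtain sparsity $O(\kappa s^*)$ with a number of thresholdings linear in $\kappa$.

The closest work is Kong & Valiant (2018). They estimate the optimal least-squares risk from about $d^{1-1/j}$ samples, using unbiased estimates of polynomials in the covariance, and prove matching lower bounds. They treat classification under a Gaussian logistic model and ask about general losses. Their estimators follow paths through the sample, whereas ours follow trees.

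We borrow several tools. Independent copies give unbiased estimates of polynomials, as in Cesa-Bianchi et al. (2011). The outer loop of Theorem 1(ii) follows accelerated proximal point methods (Lin et al., 2015). The hard instance combines the chain of Nesterov (2004) with moment matching in hidden directions (Diakonikolas et al., 2017). Its analysis uses the decomposition of Bauerschmidt & Bodineau (2019) and the leave-one-out, or cavity, method (see Lelarge & Miolane, 2019).

## 3 Preliminaries

$HT(w,s)$ keeps the $s$ coordinates of largest magnitude. We take $n=\lfloor d^\alpha\rfloor$ with $0<\alpha<1$, and assume $\kappa\ge2$ and $\epsilon\le\frac12$. All parameters other than $n$ and $d$ are fixed as $d\to\infty$. We do not quantify how large $d$ must be.

**Assumption 1 (Loss and Data).** *Each $\phi(\cdot,y)$ is convex with a $1$-Lipschitz derivative, and $|\phi(0,y)|,|\phi'(0,y)|\le1$. Also $\mathbb E\,xx^\top\preceq I$, and $\|\langle x,v\rangle\|_{\psi_2}\le K$ for every unit vector $v$.*

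**Assumption 2 (Strong Convexity).** *$0\le\lambda\le1$, $F$ is $\frac1\kappa$-strongly convex, and its minimizer $w^*$ over $\mathbb R^d$ satisfies $\|w^*\|\le1$.*

**Assumption 3 (Sparsity).** *$\|B^\top w^*\|_0\le s^*$ for an orthogonal matrix $B$.*

Thus $F$ is $2$-smooth, with condition number at most $2\kappa$. Coordinates, supports and $HT$ refer to the basis $B$.

**Definition 1 (Hidden-Basis Algorithm).** *The algorithm knows $\phi$ and the numerical parameters, and receives $n$ independent samples. It may use randomness and unlimited computation. It accesses $B$ only through:*

- *at most $R$ reads $v\mapsto B^\top v$;*
- *a bounded number of writes $z\mapsto Bz$;*
- *the subspaces spanned by a bounded number $k$ of coordinate blocks. The blocks partition $[d]$, have size at least $d/(2k)$, and are chosen in advance, possibly at random.*

*We call $R$ its hard thresholding complexity.*

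Thresholding at any level, or any other map of the coordinates, costs one read and one write. After $s$ further writes, gradients can be restricted to a support of size $s$ for free. Variance reduction, momentum and exact linear solves are also free. A coordinatewise nonlinear step, as in mirror descent, counts as a read.

## 4 Tree Hard Thresholding

### 4.1 Our Tree-HT Algorithm

We replace $\phi'$ by a polynomial $P(z,y)=\sum_{i=0}^Dp_i(y)z^i$ and put $G(w)=\mathbb E[xP(\langle x,w\rangle,y)]$. Consider a gradient method with fixed step sizes and momentum that uses $G(w)+\lambda w$ as its gradient. Its query points $w_0,\dots,w_{m-1}$ and its output $w_m$ have the form

$$w_t=c_tw_0+\sum_{s<t}c_{ts}G(w_s),\tag{3}$$

with known scalars. Algorithm 1 estimates $w_m$ without bias. The estimate may be far from $w_m$ in Euclidean norm, but each of its coordinates is accurate, which is all that thresholding needs.

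**Algorithm 1** Tree Hard Thresholding (Tree-HT)

1. Set $\tilde w^0=0$.
2. For $r=0,\dots,R-1$, set $w_0=\tilde w^r$ and $\tilde w^{r+1}=HT(\mathrm{Point}(m),s^*)$.
3. Output $\tilde w^R$.

Here $\mathrm{Point}(0)=w_0$, and $\mathrm{Point}(t)$ returns $c_tw_0+\sum_{s<t}c_{ts}\hat G_s$. To form $\hat G_s$, it obtains $\hat w^{(1)},\dots,\hat w^{(D)}$ from independent calls to $\mathrm{Point}(s)$, takes a fresh mini-batch $\mathcal B$, and sets

$$\hat G_s=\frac1{|\mathcal B|}\sum_{(x,y)\in\mathcal B}x\sum_{i=0}^Dp_i(y)\prod_{l=1}^i\langle x,\hat w^{(l)}\rangle .\tag{4}$$

The number of mini-batches does not depend on $d$, so we take $|\mathcal B|=\Theta(n)$. Each sample is used once, and the running time is $O(nd)$.

### 4.2 Convergence Analysis

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under Assumptions 1–3 with $K\ge\kappa/\epsilon$. In each case below, the output is within $\epsilon$ of $w^*$ with probability $1-o(1)$, uniformly over instances.*

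*(i) If $H\ge C\sqrt\kappa\max\{1,\frac1R\log\frac1\epsilon\}$, then Algorithm 1 succeeds with $R$ thresholdings at level $s^*$.*

*(ii) For every $\alpha\in(0,1)$, a variant succeeds with at most $C(1+\frac{\sqrt\kappa}H\log\frac\kappa\epsilon)\log\frac1\epsilon$ thresholdings. Its levels are larger than $s^*$ but independent of $d$.*

The inner loop also addresses the question of Kong & Valiant (2018) on general losses.

**Corollary 1.** *Under Assumptions 1 and 2, for every $\epsilon$ there is $\alpha<1$ such that $\min_{w\in\mathbb R^d}F(w)$ can be estimated within $\epsilon$ from $d^\alpha$ samples, with probability $1-o(1)$. No sparsity is needed.*

**Remark 1.** The inner loop can run $m$ steps when $(1-\alpha)(1+D+\dots+D^{m-1})<1$. A quadratic loss has $D=1$, which gives the exponent $1-1/m$ of Kong & Valiant (2018). The next section shows that for the two classification losses, exponential dependence on the number of steps is unavoidable.

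## 5 Lower Bound for All Hidden-Basis Algorithms

**Theorem 2.** *There are absolute constants $c,\kappa_0,\epsilon_0>0$ with the following property. Let the loss be logistic or squared hinge, let $\lambda=1/\kappa$, and suppose*

$$\kappa\ge\kappa_0,\qquad\epsilon\le\epsilon_0,\qquad K\ge(\kappa/\epsilon)^6,\qquad s^*\ge\sqrt\kappa\log\tfrac1\epsilon .$$

*For every $\alpha\in(0,1)$ there is a random instance satisfying Assumptions 1–3 on which every hidden-basis algorithm with*

$$R\le c\,\frac{\sqrt\kappa}H\log\frac1\epsilon$$

*has error greater than $\epsilon$ with probability $1-o(1)$.*

The instance is a chain of correlated features. We add rare, correctly classified points that barely move the minimizer but cancel the low-order dependence of each feature on its predecessor. The signal then shrinks doubly exponentially along the chain, so a read can advance only $O(H)$ links.

**Corollary 2.** *Under the hypotheses of Theorem 2, let $1\le R\le\log\frac1\epsilon$. Let $\alpha^*$ be the infimum of the exponents at which $R$ reads give error at most $\epsilon$ with probability $1-o(1)$, uniformly over instances. Then, with absolute implied constants,*

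$$1-\alpha^*=K^{-\Theta(\sqrt\kappa\log(1/\epsilon)/R)}.$$

**Remark 2.** The bound claimed for SBCD-HTP fails for general finite sums. Take the instance of Theorem 2 with $\alpha=\frac12$, and let the two components be the regularized empirical risks of the two halves of the sample. Both are $\frac1\kappa$-strongly convex. By sub-Gaussian concentration, their restricted smoothness at any fixed level is at most $3$ with probability $1-o(1)$, and their gradients at $w^*$ are $o_P(1)$ in sup norm.

Corollary 2 of that paper, with $w^*$ the population parameter as in its Appendix F.7.1, would then give expected error at most $\sqrt{2\kappa\,2^{-R}}+o_P(1)$. So $O(\log\frac\kappa\epsilon)$ outer loops would suffice. SBCD-HTP satisfies Definition 1, so this contradicts Theorem 2 for large $\kappa$. The gap arises at its Eq. (22), which restricts the updates to a sparse set $\mathcal I$ although the algorithm does not.

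## 6 Conclusion

In the hidden-basis model, one thresholding is worth about $H$ accelerated gradient steps for sparse logistic regression and SVMs. A $\kappa$-independent count is possible with sublinear sample size, but only when the exponent is extremely close to $1$. We leave open the logarithmic gap for $H\ll\sqrt\kappa$, the lower bound for small $K$, and estimates at finite $d$.

## References

Anonymous. Efficient high-dimensional data representation learning via semi-stochastic block coordinate descent methods. Manuscript under double-blind review.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

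N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data. *IEEE Trans. Inform. Theory*, 2011.

J. Chen and Q. Gu. Accelerated stochastic block coordinate gradient descent for sparsity constrained nonconvex optimization. *UAI*, 2016.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

R. Dudeja, S. Liu, and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.

D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

A. Ghosh, B. Yu, M. Warmuth, and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

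W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.

X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. *ICML*, 2016.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.

M. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.

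P. Zhou, X. Yuan, and J. Feng. Efficient stochastic gradient hard thresholding. *NeurIPS*, 2018.

# Appendix

## A Key Lemmas

Put $\sigma_0=0$ and $\sigma_{j+1}=1+D\sigma_j$. We write $Z\prec\xi$ if $(\mathbb E|Z|^p)^{1/p}=O(\xi)$ for every fixed $p$. An event is *overwhelming* if it fails with probability $O(d^{-p})$ for every $p$. Constants in Lemmas 3–7 may depend on all fixed parameters. Constants in Lemmas 1, 2 and 8 are absolute.

**Lemma 1** (Schmidt et al., 2011, Proposition 2). *Let $f$ be convex and $L$-smooth with minimizer $z^*$. Run Nesterov's method with step $1/L$, momentum $\frac{i-1}{i+2}$ and gradient errors of norm at most $\zeta$. Then*

$$f(z_i)-f(z^*)\le\frac{2L}{(i+1)^2}\Big(\|z_0-z^*\|+\frac{i(i+1)\zeta}L\Big)^2 .$$

Suppose $f$ is also $\mu$-strongly convex, and call $\lceil8\sqrt{L/\mu}\rceil$ steps a *stage*. A stage reduces a distance $\varrho$ from $z^*$ to at most $\varrho/4+18\zeta/\mu$. After $j$ restarted stages, the distance is therefore at most

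$$4^{-j}\varrho+24\zeta/\mu.\tag{5}$$

All query points stay within $O(\sqrt{L/\mu}\,(\varrho+\zeta/\mu))$ of $z^*$.

**Lemma 2.** *Let $K,\rho\ge1\ge\zeta$. Under Assumption 1 there is a polynomial $P$, independent of the data distribution, with coefficients bounded in $y$ and $2\le D=O((K\rho/\zeta)^2)$, such that $\|G(w)+\lambda w-\nabla F(w)\|\le\zeta$ whenever $\|w\|\le\rho$.*

**Lemma 3.** *Let $w_0$ be bounded and independent of the mini-batches, and let $\hat w_t=\mathrm{Point}(t)$. If $(1-\alpha)\sigma_t<1$, then $\|B^\top(\hat w_t-w_t)\|_\infty=o_P(1)$.*

The next four lemmas concern the following *chain model*. Let $N=\Theta(d)$ and $\gamma=n/N$. Let $u_1,\dots,u_\ell$ be independent uniform unit vectors in $\mathbb R^N$. Independently, draw $n$ copies of a pair $(\chi,a)$, where $\chi$ is side information and $a\in\mathbb R^\ell$ is bounded. Assume that for $j\ge2$,

$$a_j\ne0\ \Rightarrow\ a_1=\dots=a_{j-2}=0,\qquad\mathbb E[a_ja_{j-1}^i\mid\chi]=0\quad(0\le i<D).\tag{6}$$

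Stack the copies of $a$ into $A\in\mathbb R^{n\times\ell}$, with columns $A_j$. The data $\mathcal D$ consist of the copies of $\chi$ and the matrices

$$X_j=W_j+A_ju_j^\top,$$

where the $W_j$ are independent standard Gaussian $n\times N$ matrices. Let $M_j=\mathbb E[u_j\mid\mathcal D]$.

**Lemma 4.** *With overwhelming probability, all singular values of each $X_j$ are $\sqrt N+O(\sqrt n)$, and $\|\mathrm{Cov}(u_j\mid\mathcal D)\|=O(1/N)$.*

**Lemma 5.** *Let $V_1,\dots,V_\ell$ be matrices with a bounded number of orthonormal columns. Let $f_V$ be the posterior density of $(\sqrt NV_j^\top(u_j-M_j))_j$. On the event of Lemma 4, for large $d$ and uniformly in $V$:*

- *$f_V$ is bounded above, and is bounded away from zero on each fixed ball;*
- *$\sup_v\int t^2f_V(v,t)\,dt=O(1)$, where $t$ is any one coordinate and $v$ denotes the others.*

**Lemma 6.** $\|M_j\|^2\prec\gamma^{\sigma_j}+1/N$.

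Now let $u_j=B_je_{\pi_j}$, with independent Haar matrices $B_j\in O(N)$ and uniform positions $\pi_j\in[N]$. An observer who knows $\mathcal D$ makes a bounded number of adaptive reads and writes, each on a single $B_j$. The columns of $V_j$ are the inputs of its reads and the outputs of its writes on $B_j$, and $Y_j=B_j^\top V_j$. Each input is a unit vector orthogonal to the current columns of $V_j$ (for a read) or $Y_j$ (for a write).

**Lemma 7.** *(a) Suppose every written column $v$ of every $V_j$ has $\langle v,u_j\rangle=O_P(N^{-1/2})$. Then $V_j^\top(u_j-M_j)=O_P(N^{-1/2})$ for all $j$.*

*(b) Suppose $V_j^\top u_j=O_P(N^{-1/2})$ for all $j$. Then every unit vector $z$ computed by the observer has $z_{\pi_j}=O_P(N^{-1/2})$ for all $j$.*

**Lemma 8.** *For every $D$ and all $T$ above an absolute constant, there is a centered, finitely supported $\xi\in\mathbb R^2$ with $\mathbb E\|\xi\|^2\le5$, $\|\xi\|\le2TD^4$, and $\mathbb E\,\xi_2\xi_1^i=0$ for $0\le i<D$. Its atoms are:*

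- *the points $\pm(1,-1)$, each of mass $\frac14$;*
- *points with $\xi_1=|\xi_2|\ge T$, which contribute $O(1/T)$ to $\mathbb E\|\xi\|$;*
- *points of norm $O(1/T)$.*

## B Proofs of Key Lemmas

### B.1 Proof of Lemma 2

For $\|w\|\le\rho$, the variable $Z=\langle x,w\rangle$ satisfies $\|Z\|_{L^{2D}}\le J/8$, where $J=CK\rho\sqrt D\ge1$. Jackson's approximation operator gives a polynomial $P(\cdot,y)$ of degree $D$ with $|P-\phi'|=O(J/D)$ on $[-J,J]$. In particular $|P|=O(J)$ there, which bounds its coefficients.

For $|z|>J$, Chebyshev's growth inequality gives $|P(z,y)|=O(J(2|z|/J)^D)$. The same bound holds for $|\phi'(z,y)|\le1+|z|$. Therefore

$$\|P(Z,y)-\phi'(Z,y)\|_{L^2}=O(J/D+J4^{-D})=O(K\rho/\sqrt D).$$

Since $\mathbb E\,xx^\top\preceq I$, this also bounds the gradient error. ∎

### B.2 Proof of Lemma 3

Condition on $w_0$ and let $\Lambda=\sqrt{d/|\mathcal B|}$. We prove by induction that, uniformly over fixed unit vectors $v$,

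$$\langle v,\hat w_t-w_t\rangle\prec\Lambda^{\sigma_t}/\sqrt d.\tag{7}$$

The case $t=0$ is trivial. Since $\|w_t\|=O(1)$, summing (7) over a basis gives $\|\hat w_t\|\prec\Lambda^{\sigma_t}$.

Assume (7) for $s$, and condition on the copies in (4). Then $\langle v,\hat G_s\rangle$ is an average of independent terms whose $L^p$ norms are $O(\prod_l(1+\|\hat w^{(l)}\|))$. By the Marcinkiewicz–Zygmund inequality, its deviation from its conditional mean is

$$\prec\Lambda^{D\sigma_s}/\sqrt{|\mathcal B|}=\Lambda^{\sigma_{s+1}}/\sqrt d.$$

The conditional mean is a sum of multilinear forms in the copies, and these forms have bounded norm by Hölder's inequality. Replace the copies by $w_s$ one at a time, ending at $\langle v,G(w_s)\rangle$. Each change is a linear functional of one $\hat w^{(l)}-w_s$. Its coefficient vector is independent of that copy and has norm $\prec\Lambda^{(D-1)\sigma_s}$. By (7), the change is $\prec\Lambda^{D\sigma_s}/\sqrt d$. Summing over $s<t$ completes the induction.

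The right side of (7) is $O(d^{((1-\alpha)\sigma_t-1)/2})$. A high moment and a union bound over the $d$ coordinates finish the proof. ∎

### B.3 Proof of Lemma 4

The singular value bound follows from the standard bound for $W_j$ and $\|A_j\|=O(\sqrt n)$. Relative to the prior given the side information, the posterior density of $(A,u)$ is proportional to

$$\prod_j\exp\big(\langle A_j,X_ju_j\rangle-\tfrac12\|A_j\|^2\big).$$

*Step 1: a change of measure.* Introduce independent radii with $N\varrho_j^2$ chi-squared with $N$ degrees of freedom. Then $z_j=\varrho_ju_j$ has prior $\mathcal N(0,I/N)$. Let $n_j=\mathbb E\|A_j\|^2=O(n)$ and

$$\Delta=\sum_j\Big[(\varrho_j-1)\big(\langle A_j,X_ju_j\rangle-n_j\big)-\tfrac12n_j(\varrho_j-1)^2\Big].$$

The variable $\varrho_j-1$ has sub-Gaussian norm $O(N^{-1/2})$. The variable $\langle A_j,X_ju_j\rangle-n_j=\|A_j\|^2-n_j+\langle A_j,W_ju_j\rangle$ has sub-Gaussian norm $O(\sqrt n)$. Hence $\mathbb Ee^{q|\Delta|}\le2$ for some $q=\Omega(\gamma^{-1/2})$. By Jensen's and Markov's inequalities, $\mathbb E[e^{|\Delta|}\mid\mathcal D]\le2$ except with probability $2^{1-q}$.

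Let $\tilde{\mathbb E}$ denote the posterior tilted by $e^\Delta$. On this overwhelming event, Cauchy–Schwarz gives

$$\mathbb E[f^2\mid\mathcal D]\le2(\tilde{\mathbb E}f^4)^{1/2}\quad\text{for every }f.\tag{8}$$

Relative to the prior of $A$ and Lebesgue measure in $z$, the tilted density is proportional to

$$\prod_j\exp\big(\langle X_j^\top A_j,z_j\rangle-\tfrac12\|A_j\|^2-\tfrac12(N+n_j)\|z_j\|^2\big).$$

So, given $A$, the vector $z_j$ is Gaussian with mean $X_j^\top A_j/(N+n_j)$ and covariance $I/(N+n_j)$. The marginal of $A$ is a product measure over rows, tilted by $e^{\langle A,\mathcal JA\rangle/2}$. Here $\mathcal J$ acts on column $j$ as $X_jX_j^\top/(N+n_j)-I$, so $\|\mathcal J\|=O(\sqrt\gamma)$.

*Step 2: concentration of $A$.* Add $\|\mathcal J\|I$ to $\mathcal J$ and absorb the compensating factor into the product measure. We may thus assume $0\preceq\mathcal J\preceq o(1)I$.

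Given $A$, draw $\varphi\sim\mathcal N(\mathcal J^{1/2}A,I)$. Given $\varphi$, the rows of $A$ are independent and bounded, so $\mathrm{Cov}(A\mid\varphi)$ has bounded norm. The negative log-density of $\varphi$ has Hessian

$$I-\mathcal J^{1/2}\mathrm{Cov}(A\mid\varphi)\mathcal J^{1/2}\succeq\tfrac12I.$$

The map $\varphi\mapsto\tilde{\mathbb E}[A\mid\varphi]$ has Jacobian $\mathrm{Cov}(A\mid\varphi)\mathcal J^{1/2}$, so it is $O(1)$-Lipschitz. Apply Hoeffding's inequality given $\varphi$, and concentration for strongly log-concave measures to $\varphi$. Together they show that every unit linear functional of $A$ has a bounded central fourth moment.

*Step 3: conclusion.* For unit $v$ we have $\|X_jv\|=O(\sqrt N)$. So $\langle v,z_j\rangle$ has tilted central fourth moment $O(N^{-2})$, and by (8) its posterior variance is $O(1/N)$. In the untilted posterior, $\varrho_j$ is independent of $u_j$. This variance is therefore at least $(\mathbb E\varrho_j)^2\,\mathrm{Var}(\langle v,u_j\rangle\mid\mathcal D)$. ∎

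### B.4 Proof of Lemma 5

Given $(\mathcal D,A)$, the $u_j$ are independent, with densities proportional to $e^{\langle b_j,u\rangle}$. Here $b_j=X_j^\top A_j$ has norm $O(N\sqrt\gamma)$. Project $u_j$ onto a subspace of bounded dimension $p$ that contains $b_j$ and the columns of $V_j$. The projection has density proportional to

$$(1-\|z\|^2)^{(N-p-2)/2}e^{\langle b_j,z\rangle}.$$

Its mode has norm $O(\sqrt\gamma)$. The Hessian of its negative logarithm is at least $\frac N2I$ everywhere, and at most $2NI$ on $\|z\|\le\frac15$.

Center at the modes, scale by $\sqrt N$, and integrate out the extra coordinates. Given $A$, the vector in the lemma then has density at most $Ce^{-\|v-\beta(A)\|^2/4}$ for some center $\beta(A)$. This density is also bounded away from zero on each fixed ball around $\beta(A)$.

By Lemma 4 the vector has a bounded posterior second moment, so $\mathbb E[\|\beta(A)\|^2\mid\mathcal D]=O(1)$. Averaging over $A$ gives all the claims. ∎

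### B.5 Proof of Lemma 6

By reflection symmetry, $M_j$ lies in the row space of $X_j$. With overwhelming probability, therefore,

$$\|M_j\|^2\le\frac2N\|X_jM_j\|^2.\tag{9}$$

We bound one entry of $X_jM_j$. Let $(\chi,x_1,\dots,x_\ell)$ be the corresponding sample. Let $\mathbb E_u$ denote the posterior given the other $n-1$ samples, and put $Q_i=\|\mathbb E_uu_i\|^2$. Let $\mathbb E_a$ denote the law of $a$ given $\chi$. By Bayes' rule, the entry equals $\mathcal N(x)/\mathcal L(x)$, where

$$\mathcal L(x)=\mathbb E_u\mathbb E_a\,e^{\sum_ia_i\langle x_i,u_i\rangle-\|a\|^2/2},\qquad\mathcal N(x)=\mathbb E_u\mathbb E_a\,\langle x_j,u_j\rangle e^{\sum_ia_i\langle x_i,u_i\rangle-\|a\|^2/2}.$$

Given $\chi$ and the other samples, $x$ has density $\mathcal L$ relative to the standard Gaussian measure. Jensen's inequality shows that $\mathcal L$ has bounded negative Gaussian moments of every order. By Cauchy–Schwarz, the conditional $L^{2p}$ norm of the entry is $O(\|\mathcal N\|_{4p})$, where the latter norm is Gaussian.

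Let $\mathcal N_i$ be the part of $\mathcal N$ of Hermite degree $i$. For independent posterior draws $u,u'$, put $\omega_i=\langle u_i,u_i'\rangle$. Computing $\mathbb E\,\mathcal N(x)\mathcal N(x')$ for $\vartheta$-correlated Gaussians gives

$$\sum_i\vartheta^i\|\mathcal N_i\|_2^2=\mathbb E_{u,u'}\Phi_j(\vartheta\omega),$$

$$\Phi_j(\omega)=\mathbb E_{a,a'}\big[(a_j+\omega_ja_j')(a_j'+\omega_ja_j)+\omega_j\big]e^{\sum_ia_ia_i'\omega_i}.$$

The right side of the identity is entire in $\vartheta$, so the identity holds for all $\vartheta\ge0$. Gaussian hypercontractivity bounds $\|\mathcal N\|_{4p}^2$ by its value at $\vartheta=4p-1$.

We have $\mathbb E_{u,u'}\omega_i=Q_i$. By Lemma 4, $\mathrm{Var}(\omega_i)\le3\|\mathrm{Cov}_u(u_i)\|=O(1/N)$ with overwhelming probability. Taylor's theorem then gives

$$\|\mathcal N\|_{4p}^2\le\Phi_j(\vartheta Q)+O(1/N).$$

The exceptional events are harmless, because $\|M_j\|$ and $\|\mathcal N\|_{4p}$ are always bounded. Boundedness, (9) and Minkowski's inequality already give $\|M_j\|^2\prec\gamma$ for all $j$.

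Now let $j\ge2$. If $\omega_i=0$ for all $i\ge j$, then (6) gives

$$\Phi_j(\omega)=\sum_{i\ge0}\frac{(\mathbb E_a\,a_ja_{j-1}^i)^2}{i!}\,\omega_{j-1}^i=O(|\omega_{j-1}|^D)$$

on bounded sets. Since $\Phi_j$ is Lipschitz on bounded sets,

$$\Phi_j(\vartheta Q)=O\Big(Q_{j-1}^D+\max_{i\ge j}Q_i\Big).$$

Suppose that $Q_i\prec\gamma^{\min(s,\sigma_i)}+1/N$ for all $i$. Since $\sigma_j=1+D\sigma_{j-1}$, the preceding bounds and (9) give

$$\|M_j\|^2\prec\gamma^{\min(s+1,\sigma_j)}+1/N .$$

This passes from $n-1$ samples to $n$ samples, and it applies equally when $n$ is shifted by a constant. Start from $s=1$ with $n-\sigma_\ell$ samples and iterate. ∎

### B.6 Proof of Lemma 7

First consider a reference law under which $(B_j,\pi_j)_j$ is independent of $\mathcal D$. Adaptive reads and writes leave the $B_j$ uniform subject to $B_jY_j=V_j$, and they leave $\pi$ independent and uniform. The true law is this reference law reweighted by the posterior density of $u$ given $\mathcal D$.

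For a tuple of positions $\iota$, let $Y(\iota)$ list row $\iota_j$ of $\sqrt NY_j$ for each $j$. Let $\bar M=(\sqrt NV_j^\top M_j)_j$. Bayes' rule gives three facts.

1. Given the observer's view and $\pi$, the law of $u$ is its posterior given $\mathcal D$, conditioned on $(\sqrt NV_j^\top u_j)_j=Y(\pi)$.
2. Given also $u$, each $B_j$ is uniform subject to $B_jY_j=V_j$ and $B_je_{\pi_j}=u_j$.
3. Given the view, $\Pr(\pi=\iota)$ is proportional to $f_V(Y(\iota)-\bar M)/f_0(Y(\iota))$. Here $f_0$ is the prior density of $(\sqrt NV_j^\top u_j)_j$, which tends locally uniformly to the standard Gaussian density.

*(a)* We use induction over the operations. For a read of $v$ on $B_j$, Fact 1 and Lemma 5 bound the conditional second moment of $\sqrt N\langle v,u_j-M_j\rangle$ by $C/f_V(Y(\pi)-\bar M)$. This is $O_P(1)$ by the induction hypothesis and Lemma 5.

For a write with output $v$, the induction hypothesis and Lemma 6 give $\|V_j^\top u_j\|=o_P(1)$ before the write. Since $v\perp V_j$ and $\langle v,u_j\rangle=O_P(N^{-1/2})$, the component of $v$ in $\mathrm{span}(V_j,u_j)$ has norm $O_P(N^{-1/2})$. By Fact 2, the remaining component is uniform on a sphere of radius at most $1$ and dimension $N-O(1)$. Hence $\langle v,M_j\rangle=O_P(N^{-1/2})$, as required.

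*(b)* The hypothesis and part (a) give $Y(\pi)=O_P(1)$ and $\bar M=O_P(1)$. Fix $\delta>0$, and choose $\rho$ so that both have norm at most $\rho$ with probability at least $1-\delta$. The $Y_j$ have bounded Frobenius norms. After enlarging $\rho$, at least half of all tuples $\iota$ therefore satisfy $\|Y(\iota)\|\le\rho$.

Suppose $\|\bar M\|\le\rho$. By Fact 3 and Lemma 5, each of these tuples has conditional probability at most $C_\rho N^{-\ell}$. At most $N/L^2$ entries of $z$ exceed $L/\sqrt N$ in magnitude. Thus

$$\Pr(|z_{\pi_j}|>L/\sqrt N)\le\delta+C_\rho/L^2+o(1).\qquad∎$$

### B.7 Proof of Lemma 8

Let $L_1,\dots,L_D$ be the Lagrange polynomials for the nodes $\theta_l=Tl^4$, and put $c_l=\frac12(L_l(1)+L_l(-1))$. The product formulas for $\sin$ and $\sinh$ give

$$|L_l(0)|\le\prod_{i\ge1,\ i\ne l}|1-l^4/i^4|^{-1}=\frac{4\pi l}{\sinh\pi l}.$$

Also $|L_l(\pm1)|\le|L_l(0)|\prod_i(1+1/\theta_i)\le2|L_l(0)|$. Hence $\sum_l|c_l|\le3$.

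Put mass $\frac14$ on each of $\pm(1,-1)$, and mass $|c_l|/(2\theta_l^2)$ on $(\theta_l,\mathrm{sign}(c_l)\theta_l)$. These atoms have total first moment $O(1/T)$ and leave mass at least $\frac13$. Split the remaining mass equally between one point on each axis, chosen so that $\mathbb E\xi=0$. These two points have norm $O(1/T)$ and do not affect mixed moments.

For $1\le i<D$, interpolation of $z^{i-1}$ gives

$$\mathbb E\,\xi_2\xi_1^i=-\tfrac14\big(1+(-1)^{i-1}\big)+\tfrac12\sum_lc_l\theta_l^{i-1}=0.$$

The norm bounds follow from $\sum_l|c_l|\le3$. ∎

## C Proofs of Theorem 1 and Corollary 1

Let $C_1$ be a large absolute constant. Apply Lemma 2 with $\rho=C_1\kappa$ and $\zeta=\epsilon/(C_1\kappa)$. Since $K\ge\kappa/\epsilon$, we have $D\le K^{O(1)}$. Put

$$m=\max\Big\{1,\Big\lfloor\log\tfrac1{1-\alpha}\big/\log D\Big\rfloor\Big\}.$$

Then $m=\Omega(H)$ and $(1-\alpha)\sigma_m<1$, so Lemma 3 applies to any run of at most $m$ steps. In both parts below, the bound on query points after (5) shows inductively that all points $w_t$ have norm at most $\rho$, with probability $1-o(1)$.

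### C.1 Proof of Theorem 1(i)

Take for (3) the restarted method on $F$, run for $j=\lfloor m/\lceil8\sqrt{2\kappa}\rceil\rfloor$ stages. The hypothesis on $H$ gives $j\ge\max\{1,\frac1R\log_2\frac2\epsilon\}$.

For any $v$, let $S$ be the union of the supports of $HT(v,s^*)$ and $w^*$. Since $HT(v,s^*)$ is a best $s^*$-sparse approximation of $v_S$,

$$\|HT(v,s^*)-w^*\|\le2\|(v-w^*)_S\|.$$

As $|S|\le2s^*$, Lemma 3 and (5) give

$$\|\tilde w^{r+1}-w^*\|\le2^{-j}\|\tilde w^r-w^*\|+48\kappa\zeta+o_P(1).$$

The final error is at most $\epsilon/2+96\kappa\zeta+o_P(1)$. This is below $\epsilon$ with probability $1-o(1)$. ∎

### C.2 Proof of Theorem 1(ii)

*The inner loop.* Let $C_2$ be a large absolute constant. If $m<C_2\log\frac\kappa\epsilon$, put $\eta=\frac12$ and $\tilde F=F$. Otherwise put

$$\eta=\min\Big\{\kappa,\Big(\frac m{C_2\log(\kappa/\epsilon)}\Big)^2\Big\},\qquad\tilde F(w)=\min_z\Big\{F(z)+\frac{\|z-w\|^2}{2\eta}\Big\}.$$

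In both cases $\tilde F$ is $\frac1\eta$-smooth and $\frac1{\kappa+\eta}$-strongly convex, with minimizer $w^*$.

For $\|w\|=O(\sqrt\kappa)$, a recursion (3) with at most $m$ steps approximates $w-\eta\nabla\tilde F(w)$ within $25\eta\zeta$. In the first case this takes one step. In the second, the target is the minimizer in the definition of $\tilde F(w)$. That problem has condition number at most $3\eta$, so $\Omega(C_2\log\frac\kappa\epsilon)$ stages fit into $m$ steps, and (5) applies.

*The outer loop.* Run $\lceil\log_4\frac2\epsilon\rceil$ stages of Nesterov's method on $\tilde F$, starting from $0$. The number of steps is

$$R=O\Big(\sqrt{1+\kappa/\eta}\,\log\tfrac1\epsilon\Big),$$

which is within the claimed bound.

At step $r$, let $\bar v_r$ be the output of the inner recursion and $v_r$ its tree estimate. Starting from $S_0=\emptyset$, let $S_r$ consist of $S_{r-1}$ and the $s_r=s^*\Gamma^{R-r+1}$ largest coordinates of $v_r$ outside $S_{r-1}$. Here $\Gamma\ge2$ is a large integer. The new iterate is $(v_r)_{S_r}$, which costs one read and one write.

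Let $S=S_R\cup\mathrm{supp}(w^*)$. Whatever happens at later steps, $|S\setminus S_r|\le2s_r/\Gamma$. By Lemma 3, each coordinate of $v_r$ outside $S_r$ has magnitude at most $\|\bar v_r\|/\sqrt{s_r}+o_P(1)$. Hence

$$\|(v_r)_{S_r}-(\bar v_r)_S\|\le\rho\sqrt{2/\Gamma}+o_P(1).$$

For large $\Gamma$, this is at most $\eta\zeta$ with probability $1-o(1)$.

The iterates are thus those of Nesterov's method for $\tilde F$ restricted to the coordinates $S$, with gradient errors at most $26\zeta$. This subspace contains $w^*$. Lemma 1 is deterministic, so it does not matter that $S$ is defined in hindsight. By (5), the final error is at most $\epsilon/2+O(\kappa\zeta)<\epsilon$. ∎

### C.3 Proof of Corollary 1

Run the restarted method from $0$ for a fixed number $t$ of steps, so that $\|w_t-w^*\|\le\epsilon/4$. Then $F(w_t)-F(w^*)\le\epsilon^2/16$. Replace $\phi(z,y)$ by the polynomial $\phi(0,y)+\int_0^zP(z',y)\,dz'$. By Lemma 2, this changes $F(w_t)$ by at most $\zeta\|w_t\|$.

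Estimate the polynomial loss as in (4), using $D+1$ copies of $\hat w_t$. Estimate $\|w_t\|^2$ by the inner product of two copies. The argument of Section B.2 bounds both errors by $\prec\Lambda^{(D+1)\sigma_t+1}/\sqrt d$. This tends to zero when $\alpha$ is close enough to $1$. ∎

## D Proofs of Theorem 2 and Corollary 2

### D.1 The Hard Instance

Both losses satisfy $|\psi'|\le1$ on $[0,\infty)$, $\psi'\le-\frac13$ on $[0,\frac12]$, and $c_\psi:=\frac14(\psi'(1)-\psi'(-1))\ge\frac19$. For a large absolute constant $C_0$, set

$$\delta=\frac{C_0}{\sqrt\kappa},\qquad\ell=\Big\lceil\frac{\log(1/\epsilon)}\delta\Big\rceil,\qquad D=\lfloor K^{1/8}\rfloor,\qquad T=\frac{C_0\kappa}\epsilon.$$

Take $\kappa_0$ large enough that $\delta\le\frac12$. Define

$$\bar w_j=\tfrac12\sqrt\delta\,(1-\delta)^{j-1},\qquad\Delta_j=\bar w_{j-1}-\bar w_j=\delta\bar w_{j-1},\qquad f_j=\frac1\kappa\sum_{i=j}^\ell\bar w_i\le\frac{\bar w_j}{\kappa\delta}.$$

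Then $\|\bar w\|\le\frac12$. Let $a\in\mathbb R^\ell$ be the following mixture.

- With probability $q_1=f_1/|\psi'(\bar w_1)|$, take $a=e_1$.
- For $2\le j\le\ell$, with probability $q_j=f_j\Delta_j/c_\psi$, take $a=(\xi_1e_{j-1}+\xi_2e_j)/\Delta_j$, where $\xi$ is from Lemma 8.
- Otherwise take $a=0$.

We have $q_1\le1/C_0^2$ and $q_j\le9\Delta_j^2/C_0^2$. So the mixture is well defined, and $\mathbb E\,aa^\top\preceq\frac12I$. By Lemma 8, it satisfies (6) with no side information.

Draw $B$ from Haar measure, and draw distinct positions $\pi_1,\dots,\pi_\ell$ uniformly from $[d]$. Let $U$ have columns $u_j=Be_{\pi_j}$. A sample consists of a uniform sign $y$ and

$$x=y\,(Ua+g/T),\qquad g\sim\mathcal N(0,I_d).$$

Then $\mathbb E\,xx^\top\preceq I$. Since $\Delta_j\ge\frac12\delta^{3/2}\epsilon^2$, the sub-Gaussian norm is $O(D^4\kappa^{7/4}\epsilon^{-3})$. For large $\kappa_0$, this is at most $D^4(\kappa/\epsilon)^3\le K$.

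*The minimizer.* Consider the vector $\mathbb E[a\psi'(\langle a,\bar w\rangle)]+\bar w/\kappa$. The atom $e_1$ contributes $-f_1e_1$. In component $j$ of the mixture, the atoms $\pm(1,-1)$ have margins $\pm1$ and contribute $f_j(e_{j-1}-e_j)$. These contributions cancel $\bar w/\kappa$ exactly.

The large atoms have nonnegative margin, and the small atoms have margin $O(1/(T\delta))=O(1)$. So $\psi'$ is bounded at both, and together they contribute $O(\sum_jq_j/(\Delta_jT))=O(1/T)$. The Gaussian term changes the gradient by another $O(1/T)$, since $\psi'$ is Lipschitz. Thus $\|\nabla F(U\bar w)\|\le\epsilon/\kappa$, and

$$\|w^*-U\bar w\|\le\epsilon.\tag{10}$$

By reflection symmetry, $w^*$ lies in the span of $U$. Since $\ell\le s^*$, Assumptions 1–3 hold.

*The tail of the chain.* Let $t\le\log(1/\epsilon)/(4\delta)$. For small $\epsilon_0$, at least $\lceil1/\delta\rceil$ coordinates follow coordinate $t$. Using $1-\delta\ge e^{-2\delta}$, we get

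$$\Big(\sum_{j>t}\bar w_j^2\Big)^{1/2}\ge\tfrac12e^{-2}e^{-2\delta t}\ge\frac{\sqrt\epsilon}{15}\ge4\epsilon.\tag{11}$$

### D.2 Proof of Theorem 2

Let $h=\lceil\log\frac1{1-\alpha}/\log D\rceil$. Then $h=O(H)$ and $(1-\alpha)\sigma_{h+1}\ge(1-\alpha)D^h\ge1$. Choose $c$ so that $Rh\le\log(1/\epsilon)/(4\delta)$.

*Extra information.* We only strengthen the algorithm by revealing more. Given its partition, put $N=\lfloor d/(2k\ell)\rfloor$. Choose disjoint sets $I_j\ni\pi_j$ of size $N$ uniformly at random, with $I_j$ inside the block that contains $\pi_j$. Reveal these sets, the subspaces $E_j$ spanned by their basis vectors, and all other basis vectors. This determines the algorithm's block subspaces. Conditionally, the bases $B_j$ of the $E_j$ are independent and Haar distributed, and the $\pi_j$ are independent and uniform in the $I_j$.

After read $r$, also reveal $B_j$, $\pi_j$ and every sample's value of $a_j$, for all $j\le rh$.

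Suppose the indices $j\le t$ have been revealed. The projections of the vectors $Tyx$ onto $E_{t+1},\dots,E_\ell$ then follow the chain model, with hidden vector $T(a_{t+1},\dots,a_\ell)$ and side information $\chi=(a_1,\dots,a_t)$. Given the side information, everything else revealed is independent of this model's hidden variables. Condition (6) still holds, because for $j\ge t+2$ the event $a_j\ne0$ forces $\chi=0$. Writing $M_j^{(t)}$ for the posterior means in this model, Lemma 6 gives

$$\|M_j^{(t)}\|=o_P(1)\quad(j>t),\qquad\|M_j^{(t)}\|=O_P(N^{-1/2})\quad(j>t+h).\tag{12}$$

*The invariant.* Split each read and write into its components in the $E_j$, and orthonormalize these against the earlier ones. If a component vanishes, replace it by any admissible unit vector. The original answers are known linear combinations of the new answers, so we are in the setting of Lemma 7. We claim that after $r$ reads and any subsequent writes,

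$$V_j^\top u_j=O_P(N^{-1/2})\quad\text{for all }j>rh.\tag{13}$$

Initially each $V_j$ is empty, so the claim holds. Assume it at some moment, and put $t=rh$. An observer who knows the revealed information for $j\le t$ from the start can reproduce the run up to and including the next read. Lemma 7 applies to this observer.

A write $v=B_jz$ has $\langle v,u_j\rangle=z_{\pi_j}$, so it preserves (13) by Lemma 7(b). After the next read, Lemma 7(a) gives $V_j^\top(u_j-M_j^{(t)})=O_P(N^{-1/2})$ for $j>t$. By (12), this proves (13) for $r+1$.

*The output.* Treat the output $\hat w$ as one more read, with $t=Rh$. Lemma 7(a) and the first bound in (12) give

$$|\langle\hat w,u_j\rangle|\le\|\hat w\|\,\|V_j^\top u_j\|=o_P(1)\|\hat w\|\qquad(j>Rh).$$

If $\|\hat w\|>2$, the error exceeds $1$. Otherwise (10) and (11) give $\|\hat w-w^*\|\ge3\epsilon-o_P(1)$. ∎

### D.3 Proof of Corollary 2

Let $Z=\frac1R\sqrt\kappa\log\frac1\epsilon$, so that $Z\ge\sqrt\kappa$. By Theorem 1(i), $H\ge CZ$ is sufficient. By Theorem 2, $H\ge cZ$ is necessary. Taking $\kappa_0$ large ensures $cZ\ge2$. By (2), $\log\frac1{1-\alpha^*}$ therefore lies between $\frac c2Z\log K$ and $CZ\log K$. ∎
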